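\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\title[Multi-rate attitude estimation with the optimal drift exponent]
{Multi-rate Rigid Body Attitude Estimation with the Optimal Drift Exponent for Band-limited Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Between direction measurements, a multi-rate attitude estimator relies on gyro samples alone, and it drifts even when they are free of noise. We study how small this drift can be when each update uses the last $n\ge2$ samples, taken with period $h$, of a rate gyro or a rate-integrating gyro. For angular velocities of bandwidth $\sigma<\pi/h$ and arbitrary amplitude $M$, we construct a causal scheme on $\SO$ whose error over a time $T$ is at most $(1+M/\sigma)(BMh+DM^2hT)$. Up to a fixed power of $n/(\pi-\sigma h)$, its coefficients are $B=\sin^n(\sigma h/2)$ and $D=\tan^{2n-1}(\sigma h/4)$. Up to a factor of the same kind, neither coefficient can be lowered, in a bound valid for all amplitudes, by a time-invariant $n$-sample scheme that is twice continuously differentiable near zero input. The obstruction to a smaller $D$ is small-amplitude coning. Thus the best drift exponent for this special motion is attained for the whole class. For angular velocities with $2n$ bounded derivatives, a variant has error $O(h^{n+1}+Th^{2n})$. Combined with Wahba's problem, the schemes give estimators with global error bounds for asynchronous, noisy measurements of non-collinear directions with gaps at most $T$.
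\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The orientation of a spacecraft or an aerial vehicle is usually estimated from a fast gyro and from slower sensors that observe known inertial directions. The direction sensors determine the attitude through Wahba's problem \cite{wahba,markley}, and the gyro carries it from one observation to the next. A designer therefore needs to know how much slower the direction sensors may be for a given accuracy.

Observers for intermittent and multi-rate directions are given in \cite{khosravian,berkane,wang}. Their analysis treats the angular velocity as a continuous-time signal. Bhatt, Sanyal and Sukumar \cite{bhatt} sample the gyro as well. They consider integer, time-varying and non-integer ratios between the rates, and build a discrete-time version of the variational estimator of \cite{izadi}. They propagate old directions with the recursion
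\begin{equation}\label{eq:trap}
R_{i+1}=R_i\exp\big(\tfrac h2(\Omega_i+\Omega_{i+1})^\times\big),
\end{equation}
and their analysis takes this recursion to be the true kinematics. A body moving in continuous time does not obey it. The discrepancy accumulates between direction measurements, and so it limits the ratio of the rates even when all sensors are perfect.

This discrepancy has been studied in strapdown navigation since the work of Bortz \cite{bortz}, along two lines. Coning algorithms \cite{miller,ignagni90,ignagni96} add cross products of $n$ samples, with coefficients tuned to a coning motion. They reach drift of order $h^{2n}$ in the term that is quadratic in the coning amplitude. The tuning was extended to other prescribed motions in \cite{gusinsky} and to a frequency band in \cite{savage}. The second line fits a polynomial to the samples and integrates the kinematics to arbitrary precision \cite{wu,wulit}. This works for general motions, but the error is linear in the fitting error, which has order $h^n$. Wu and Litmanovich \cite{wulit} point out that tuned algorithms lose accuracy in irregular maneuvers, and that one would like the same order of accuracy for every motion.

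We show that coning accuracy is available for general motions, with all orders in the amplitude taken into account. For band-limited angular velocities sampled above the Nyquist rate, a suitable fit has error of order $\tan^n(\sigma h/4)$ at the center of the window. Our scheme has a drift coefficient of about the \emph{square} of this, namely $\tan^{2n-1}(\sigma h/4)$ (Theorem~\ref{thm:upper}). A matching lower bound holds for the coefficients of all regular, time-invariant $n$-sample schemes (Theorem~\ref{thm:lower}). Both statements are up to a fixed power of $n/(\pi-\sigma h)$. At this level of precision, each additional stored sample multiplies the admissible ratio of sampling rates by $\cot^2(\sigma h/4)$. For angular velocities with $2n$ bounded derivatives we obtain drift of order $h^{2n}$. To our knowledge, neither upper bound was known for general $n$. The resulting estimator (Theorem~\ref{thm:est}) covers the three sampling patterns of \cite{bhatt}.

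Several ingredients are classical. Separating a bounded error from an accumulating one by a change of variables is Butcher's idea of effective order \cite{butcher}. Order $2n$ is known for Magnus integrators with $n$ Gauss nodes in each step \cite{iserles}, whereas a gyro supplies one new equispaced sample per step. We use Hermite's contour formula and the Chebyshev filter of Dolph \cite{dolph}. The rate $\sin^n(\sigma h/2)$ is familiar from band-limited prediction \cite{rosenblatt}, and the lower bound starts from the standard coning calculation. The new step is a correction that removes the first-order effect of the fitting error along an arbitrary rotation while using only one window of samples.

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} decomposes the fitting error, and Section~\ref{sec:4} constructs the propagator. Section~\ref{sec:5} bounds the errors of the propagator and of the estimator. Section~\ref{sec:6} proves the lower bounds, and Section~\ref{sec:7} concludes.

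\section{Problem formulation and Notation}\label{sec:2}

\subsection{Notation and Preliminaries}

We write $q^\times y=q\times y$, and $a_1,a_2,a_3$ for the standard basis of $\bR^3$. The supremum norm of a function is $\|\cdot\|$. The Chebyshev polynomials of the first and second kind are $\cT_k$ and $\cU_k$.

For $R_1,R_2\in\SO$, let $\dist(R_1,R_2)$ be the rotation angle of $R_1\T R_2$. This metric is bi-invariant and dominates the operator norm of $R_1-R_2$. A curve with $\dot Q=q^\times Q$ has speed $|q|$, and the map $q\mapsto\exp(q^\times)$ is $1$-Lipschitz.

Let $\cB_\sigma$ be the set of bounded functions $\Omega:\bR\to\bR^3$ that extend to entire functions of exponential type at most $\sigma$. It contains every sum of a constant spin and finitely many vibrations with frequencies at most $\sigma$. Each $\Omega\in\cB_\sigma$ is a locally uniform limit of real trigonometric polynomials with frequencies in $[-\sigma,\sigma]$ and norms at most $\|\Omega\|$. These are the Levitan polynomials \cite{akhiezer} of $\Omega(\lambda t)$, with $\lambda\uparrow1$.

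For $\varphi\in C^1[-\sigma,\sigma]$ put $\|\varphi\|_*=\max|\varphi|+2\sigma\max|\varphi'|$. This norm is submultiplicative.

\begin{lemma}\label{lem:mult}
If $x(t)=\sum_\theta\hat x_\theta e^{\ii\theta t}$ is a finite sum with $|\theta|\le\sigma$, then
\[
\Big|\sum_\theta\varphi(\theta)\hat x_\theta e^{\ii\theta t}\Big|\le\|\varphi\|_*\|x\|.
\]
\end{lemma}
\begin{proof}
Reflect $\varphi$ at $\sigma$ and extend it with period $4\sigma$. By Parseval's identity and the Cauchy--Schwarz inequality, the moduli of its Fourier coefficients sum to at most $\|\varphi\|_*$. The expression in question is a combination of translates of $x$ with these coefficients.
\end{proof}

\begin{lemma}\label{lem:gauge}
Let $Q:[t',t]\to\SO$ and $\gamma:[t',t]\to\bR^3$ be piecewise $C^1$. Suppose that $\dot Q=q^\times Q$, except at finitely many instants where $Q$ is multiplied on the left by $\exp(q_j^\times)$ and $\gamma$ jumps by $\gamma_j$. Then $G=\exp(-\gamma^\times)Q$ satisfies
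\[
\dist(G(t),G(t'))\le\int_{t'}^t\big(|q-\dot\gamma|+\|\gamma\|\,|\dot\gamma|\big)
+\sum_j\big(|q_j-\gamma_j|+\|\gamma\|\,|\gamma_j|\big).
\]
\end{lemma}
\begin{proof}
Between jumps, $\dot G=\exp(-\gamma^\times)(q-J\dot\gamma)^\times Q$ with $J=\int_0^1\exp(\lambda\gamma^\times)\,d\lambda$, and $|J\dot\gamma-\dot\gamma|\le|\gamma||\dot\gamma|$. A jump is treated by inserting a unit interval on which $q=q_j$ and $\dot\gamma=\gamma_j$.
\end{proof}

\subsection{Attitude propagation from gyro samples}

The attitude obeys $\dot R=R\Omega^\times$. We write $M=\|\Omega\|$ and $t_i=ih$. The sample available at $t_i$ is
\[
x_i=h\Omega(t_i)\quad\text{(rate gyro)},\qquad
x_i=\int_{t_{i-1}}^{t_i}\Omega\,dt\quad\text{(integrating gyro)}.
\]
All results hold for both kinds. Gyro noise of level $\nu$ means an arbitrary error of norm at most $h\nu$ in each sample.

An \emph{$n$-sample propagator} consists of maps $\Phi,\Psi_u:(\bR^3)^n\to\SO$, $0\le u<1$. It computes
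\begin{equation}\label{eq:prop}
Z_i=Z_{i-1}\Phi(x_{i-n+1},\dots,x_i),\qquad
\tilde R(t_i+uh)=Z_i\Psi_u(x_{i-n+1},\dots,x_i).
\end{equation}
The output is causal and is defined at all times, as is needed when the ratio of the rates is not an integer. The propagator is \emph{regular} if each of its maps equals $I$ at zero and is $C^2$ near zero. The recursion \eqref{eq:trap} is the state update of a $2$-sample propagator.

The \emph{propagation error} between $t'\le t$ is
\begin{align*}
\cE(t',t)&=\dist\big(R(t')\T R(t),\,\tilde R(t')\T\tilde R(t)\big)\\
&=\dist\big(R(t)\tilde R(t)\T,\,R(t')\tilde R(t')\T\big).
\end{align*}
We say that a propagator \emph{has coefficients $(B,D)$ on $\cB_\sigma$} if, without noise,
\begin{equation}\label{eq:BD}
\cE(t',t)\le\Big(1+\frac M\sigma\Big)\Big(B\,Mh+D\,(Mh)^2\,\frac{t-t'}h\Big)
\end{equation}
for all $\Omega\in\cB_\sigma$ and all $t'\le t$. Here $B$ measures the error that does not accumulate. The coefficient $D$ measures the drift per step, normalized by the squared amplitude as is customary for coning.

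Throughout, $n\ge2$ and $N=n-1$. For $0<\sigma h<\pi$ we put
\[
s=\sin\frac{\sigma h}2,\qquad \tau=\tan\frac{\sigma h}4,\qquad \Lambda=\frac{2\pi n}{\pi-\sigma h}\ge4.
\]
The notation $X\lesssim Y$ means $X\le\Lambda^CY$ for an absolute constant $C$. Note that $1/s=(\tau+1/\tau)/2$, that $\tau\le s\le2\tau$, and that $2s\le\sigma h\le\pi s$.

Replacing $\Omega(t)$ by $h\Omega(ht)$ replaces $h,\sigma,M,\nu$ by $1,\sigma h,Mh,h\nu$. We therefore take $h=1$ in the constructions and proofs.

\section{Discretization of Attitude Kinematics}\label{sec:3}

\subsection{Decomposition of the fitting error}

In Sections~\ref{sec:3}--\ref{sec:5} we shift time so that the windows are centered at the integers. For the two kinds of gyro, put respectively
\begin{align*}
x(t)&=\Omega(t),& m(\theta)&=1,& L&=N/2,\\
x(t)&=\int_{t-1/2}^{t+1/2}\Omega,& m(\theta)&=\frac{\theta}{2\sin(\theta/2)},& L&=n/2.
\end{align*}
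Let $\mathcal I=\{-N/2,-N/2+1,\dots,N/2\}$. The window $\xi_j=(x(j+k))_{k\in\mathcal I}$ becomes available at time $j+L$. The signal $x(t)=e^{\ii\theta t}$ corresponds to $\Omega(t)=m(\theta)e^{\ii\theta t}$.

We use one of the two filters
\begin{equation}\label{eq:p}
p(\theta)=\ii^N\cT_N\Big(\frac{\sin(\theta/2)}s\Big)
\qquad\text{or}\qquad
p(\theta)=\big(2\ii\sin(\theta/2)\big)^N,
\end{equation}
called the \emph{band-limited design} and the \emph{polynomial design}. In both cases $p=\sum_{k\in\mathcal I}p_ke^{\ii k\theta}$ with real $p_k$. Put
\[
\omega(\theta)=2\ii\sin(\theta/2)\,p(\theta)=\sum_{l=-n/2}^{n/2}\omega_le^{\ii l\theta}.
\]
This is a constant times a product of $n$ factors $\sin((\theta-\theta')/2)$. The zeros $\theta'$ lie in $[-\sigma,\sigma]$ in the first design, and all equal zero in the second.

Let $\iota\in\{0,1\}$ be the parity of $n$, and let $Y=\log(2n)$. Let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}\zeta|\le\pi$, $|\operatorname{Im}\zeta|\le Y$. For $k\in\mathcal I$ define
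\[
b_k(\zeta)=\frac{\ii}{\omega(\zeta)}\sum_{l>k}\omega_le^{\ii(l-k)\zeta}\ \ (k\ge0),\qquad
b_k(\zeta)=\frac{-\ii}{\omega(\zeta)}\sum_{l<k}\omega_le^{\ii(l-k)\zeta}\ \ (k<0).
\]
With $F_u(\zeta)=m(\zeta)e^{\ii u\zeta}$ for $u\in\bR$, put
\[
\ell_k(u)=\frac1{2\pi\ii}\oint_\Gamma F_ub_k\,d\zeta,\qquad
\beta_k(u)=\frac1{2\pi\ii}\oint_\Gamma\frac{F_ub_k\,e^{-\ii\iota\zeta/2}}{\omega}\,d\zeta.
\]
These numbers are real, by the symmetry $\zeta\mapsto-\bar\zeta$.

\begin{lemma}\label{lem:id}
For $-\pi<\theta<\pi$ and $u\in\bR$,
\begin{align*}
F_u(\theta)&=\sum_k\ell_k(u)e^{\ii k\theta}+\omega(\theta)\rho_1(u,\theta),\\
\rho_1(u,\theta)&=\sum_k\beta_k(u)e^{\ii(k+\iota/2)\theta}+\omega(\theta)\rho_2(u,\theta),
\end{align*}
where, with $\psi=\zeta-\theta$,
\[
\rho_1=\frac1{2\pi\ii}\oint_\Gamma\frac{F_u(\zeta)\,d\zeta}{2\omega(\zeta)\sin(\psi/2)},\qquad
\rho_2=\frac1{2\pi\ii}\oint_\Gamma\frac{F_u(\zeta)e^{-\ii\iota\psi/2}\,d\zeta}{2\omega(\zeta)^2\sin(\psi/2)}.
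\]
\end{lemma}
\begin{proof}
We have
\[
\omega(\zeta)e^{\ii\iota\psi/2}-\omega(\theta)=\sum_l\omega_le^{\ii l\theta}\big(e^{\ii(l+\iota/2)\psi}-1\big),
\]
and each $l+\iota/2$ is an integer. Dividing by $2\omega(\zeta)\sin(\psi/2)$ and expanding the finite geometric sums gives
\begin{equation}\label{eq:kernel}
\frac{e^{\ii\iota\psi/2}}{2\sin(\psi/2)}=\sum_kb_k(\zeta)e^{\ii k\theta}+\frac{\omega(\theta)}{2\omega(\zeta)\sin(\psi/2)}.
\end{equation}
The left side has one pole inside $\Gamma$, at $\zeta=\theta$, with residue $1$. Integrating \eqref{eq:kernel} against $F_u$ proves the first identity. Integrating it against $F_ue^{-\ii\iota\psi/2}/\omega$ proves the second.
\end{proof}

Define a scalar function $v$ by
\[
v(u-k-\iota/2)=\beta_k(u)\qquad(-\tfrac12\le u<\tfrac12,\ k\in\mathcal I),
\]
and $v=0$ elsewhere. Put
\[
\kappa(u)=v(u+\tfrac12)-v(u-\tfrac12),\qquad \bar v=\int v.
\]
Both $v$ and $\kappa$ are supported in $[-n,n]$, and $\int\kappa=0$. To a window $\xi=(\xi^k)_{k\in\mathcal I}$ we associate the fit and the filtered sample
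\[
P(u)=\sum_k\ell_k(u)\xi^k,\qquad d=\sum_kp_k\xi^k.
\]
A subscript $j$ will indicate evaluation at the window $\xi_j$. Finally, define $\eta$ and the remainder $r$ by
\begin{gather}
\eta(t)=\sum_jv(t-j-\tfrac12)(d_{j+1}-d_j)=\sum_j\kappa(t-j)\,d_j,\label{eq:eta}\\
\Omega(j+u)=P_j(u)+\eta(j+u)+r(j+u),\qquad-\tfrac12\le u<\tfrac12.\label{eq:dec}
\end{gather}
For $x(t)=e^{\ii\theta t}$, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:symbols}
\begin{aligned}
d_j&=p(\theta)e^{\ii j\theta},&
\Omega(j+u)-P_j(u)&=\omega(\theta)\rho_1(u,\theta)e^{\ii j\theta},\\
d_{j+1}-d_j&=\omega(\theta)e^{\ii(j+1/2)\theta},&\quad
r(j+u)&=\omega(\theta)^2\rho_2(u,\theta)e^{\ii j\theta}.
\end{aligned}
\end{equation}
The formula for $\Omega-P_j$ holds for every real $u$, and the one for $r$ holds for $-\frac12\le u<\frac12$. Thus, apart from a remainder of second order in $\omega$, the fitting error is a sum of pieces $\kappa(t-j)d_j$. Each piece is known from a single window.

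\subsection{Estimates for the band-limited design}

The fit deteriorates away from the center of the window. The next lemma shows that $\kappa$ decays at the reciprocal rate. Put
\[
W(y)=|\omega(\pi+\ii y)|,\qquad A(u)=\max_{0\le y\le Y}\frac{e^{|u|y}}{W(y)},\qquad \alpha=\frac1{W(0)}.
\]
The function $A$ is nondecreasing in $|u|$, and $A(|u|+1)\le2nA(u)$.

\begin{lemma}\label{lem:ker}
The band-limited design has the following properties.
\begin{enumerate}
\item[(i)] $A(0)=\alpha=(\tau^{-N}+\tau^N)^{-1}$ and $\sum_k|p_k|=1/(2\alpha)$. Moreover, $A(u)\lesssim s^N$ for $|u|\le n/2+1$.
\item[(ii)] $\|\rho_1(u,\cdot)\|_*\lesssim A(u)$ and $|\ell_k(u)|\lesssim A(u)/\alpha$ for all $u$. Moreover, $\|\rho_2(u,\cdot)\|_*\lesssim\alpha^2$ for $|u|\le\frac12$.
\item[(iii)] $|v(u)|+|\kappa(u)|\lesssim\alpha^2/A(u)\le\alpha$ for all $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\ge1$ we have $y\cT_k'(y)=\frac k2(\cU_k+\cU_{k-2})$, with $\cU_{-1}=0$. Each $\cU_k$ is a nonnegative combination of the $\cT_l$. Hence $y\,d/dy$ has a nonnegative matrix in the basis $\cT_0,\dots,\cT_N$. So does the dilation $f(y)\mapsto f(y/s)$, which is the exponential of a positive multiple of this operator. It follows that $\cT_N(\cos(\phi/2)/s)$ has nonnegative Fourier coefficients. Since
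\[
\omega(\pi+\phi)=2\ii^n\cos(\phi/2)\,\cT_N\big(\cos(\phi/2)/s\big),
\]
we obtain
\begin{equation}\label{eq:W}
W(y)=\sum_l|\omega_l|e^{ly},\qquad|\omega_l|=|\omega_{-l}|.
\end{equation}
In particular, $W$ increases on $[0,\infty)$. Also $W(0)=2\cT_N(1/s)=\tau^{-N}+\tau^N$ and $\sum|p_k|=\cT_N(1/s)$. As $|\omega_{n/2}|=s^{-N}/2$, we have $A(n/2)\le2s^N$. This proves (i).

On the vertical sides of $\Gamma$ we have $|\omega(\zeta)|=W(|\operatorname{Im}\zeta|)$. On the horizontal sides, each sine factor of $\omega$ has modulus between $\sinh(Y/2)$ and $\cosh(Y/2)$. Since $\tanh^n(Y/2)\ge e^{-2}$,
\begin{equation}\label{eq:low}
|\omega(\zeta)|\ge e^{-2}W(y)\qquad(\zeta\in\Gamma,\ y=|\operatorname{Im}\zeta|).
\end{equation}
On $\Gamma$ we also have $|m|\lesssim1$, and $1/|\sin(\psi/2)|\lesssim1$ whenever $|\theta|\le\max(\sigma,\pi-\pi/n)$. The bounds on $\rho_1$ and $\rho_2$ now follow from their integrals.

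Consider the $n$ equispaced points $\theta=-\pi+(2l+1)\pi/n$, $0\le l<n$. At these points $|\rho_1|\lesssim A(u)$ and $|\omega|\le1/\alpha$. Lemma~\ref{lem:id} therefore gives $|\sum_k\ell_k(u)e^{\ii k\theta}|\lesssim A(u)/\alpha$. Discrete Fourier inversion bounds each $\ell_k$ and completes (ii).

Every index $l$ in the sum defining $b_k$ satisfies $|l|=|l-k|+|k|$. For $y,y'\in[0,Y]$, equation \eqref{eq:W} thus gives
\[
|\omega_l|\,e^{|l-k|y}e^{|k|y'}\le W(\max(y,y')).
\]
By \eqref{eq:low}, for $\zeta\in\Gamma$,
\[
\Big|\frac{b_k(\zeta)}{\omega(\zeta)}\Big|\,\frac{e^{|k|y'}}{W(y')}
\lesssim\frac{W(\max(y,y'))}{W(y)^2W(y')}\le\alpha^2.
\]
Maximizing over $y'$ and integrating shows that $|\beta_k(u)|\lesssim\alpha^2/A(k)$ for $|u|\le\frac12$. A bounded shift of the argument changes $A$ by at most a fixed power of $2n$, so (iii) follows.
\end{proof}

\section{Discrete-time attitude propagator}\label{sec:4}

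Given a window, let $X$ solve the linear equation $X'(u)=X(u)P(u)^\times$ with $X(0)=I$. Define the correction
\begin{equation}\label{eq:c}
c=\int\kappa(u)\,X(u)\,d\;du\in\bR^3.
\end{equation}
It rotates the piece $\kappa(u)d$ of the fitting error to the center of the window and collects it there. Our propagator is
\begin{equation}\label{eq:scheme}
\begin{cases}
\Phi=X(-\tfrac12)\T\exp(c^\times)\,X(\tfrac12),\\[2pt]
\Psi_u=\exp(\bar v\,d^\times)\,X(\tfrac12)\T X(L+u),&0\le u<1.
\end{cases}
\end{equation}
In the present indexing, $Z_j=Z_{j-1}\Phi(\xi_j)$ and $\tilde R(j+L+u)=Z_j\Psi_u(\xi_j)$. The maps are real analytic and equal $I$ at zero, so the propagator is regular.

\begin{proposition}\label{prop:main}
Consider either design, without noise, and let $\Omega$ be bounded and continuous. Write the remainder in \eqref{eq:dec} as $r=\dot S+r_0$, where $S$ is continuous and piecewise $C^1$. Put $d_*=\sup_j|d_j|$ and
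\begin{align*}
H(u)&=\sup_j\Big|\int_0^u|\Omega(j+u')-P_j(u')|\,du'\Big|,\\
g_0&=\|v\|d_*+\|S\|,\\
g_1&=\|v\|\sup_j|d_{j+1}-d_j|+Mg_0+\|S\|+\|\dot S\|,\\
g_2&=d_*\int|\kappa|H+M\|S\|+\|r_0\|.
\end{align*}
Then, for an absolute constant $C$,
\[
\cE(t',t)\le n^C\big[g_1+H(L+1)+(t-t'+1)(g_0g_1+g_2)\big].
\]
\end{proposition}
\begin{proof}
In this proof $O(\cdot)$ hides a fixed power of $n$. Let $\bar R$ have angular velocity $P_j(t-j)$ on $(j-\frac12,j+\frac12)$, and let it be multiplied on the right by $\exp(c_j^\times)$ at $t=j$. By \eqref{eq:scheme} we may normalize it so that $\bar R(j+\frac12)=Z_j$ for all $j$. The error $Q=R\bar R\T$ satisfies
\[
\dot Q=q^\times Q,\qquad q=R(\eta+\dot S+r_0).
\]
Its jumps, in the sense of Lemma~\ref{lem:gauge}, are $q_j=-R(j)c_j$.

Let $c_j^*$ be the correction \eqref{eq:c} computed with the true rotation:
\[
c_j^*=\int\kappa(u)R(j)\T R(j+u)\,d_j\,du.
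\]
The curve $u\mapsto R(j+u)X_j(u)\T$ has speed $|\Omega(j+u)-P_j(u)|$. Hence
\begin{equation}\label{eq:H}
\dist\big(R(j+u)X_j(u)\T,R(j)\big)\le H(u),
\end{equation}
and so $|c_j-c_j^*|\le d_*\int|\kappa|H\le g_2$. Since $\int\kappa=0$, we may subtract $I$ from the rotation in $c_j^*$. This gives $|c_j^*|=O(Mg_0)=O(g_1)$.

Now define
\begin{equation}\label{eq:gamma}
\gamma(t)=R(t)S(t)+\sum_j\Big[\int_{-\infty}^t\kappa(u-j)R(u)\,d_j\,du-\mathbf 1_{\{t\ge j\}}R(j)c_j^*\Big].
\end{equation}
The terms with $|t-j|>n$ vanish, so $\|\gamma\|=O(g_0)$. The jump of $\gamma$ at $j$ is $\gamma_j=-R(j)c_j^*$. Between jumps, the second expression in \eqref{eq:eta} gives
\[
\dot\gamma=R(\eta+\dot S+\Omega\times S).
\]
The first expression in \eqref{eq:eta} gives $|\eta|=O(g_1)$. Altogether,
\[
|\dot\gamma|,\ |\gamma_j|=O(g_1),\qquad|q-\dot\gamma|,\ |q_j-\gamma_j|\le g_2.
\]
By Lemma~\ref{lem:gauge}, $G=\exp(-\gamma^\times)Q$ satisfies
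\begin{equation}\label{eq:G}
\dist\big(G(j+\tfrac12),G(j'+\tfrac12)\big)=O\big(|j-j'|(g_0g_1+g_2)\big).
\end{equation}

It remains to compare $G$ with the error of the output. Fix $t_*=j+\frac12$. In every term of the sum \eqref{eq:gamma} with index $j'$ such that $|t_*-j'|\le n$, replace $R(u)d_{j'}$ by $R(t_*)d_j$, also inside $R(j')c_{j'}^*$. The total change is $O(g_1)$. The indicator terms then vanish because $\int\kappa=0$. For the other terms,
\[
\sum_{j'}\int_{-\infty}^{t_*-j'}\kappa=\sum_{j'}\int_{t_*-j'-1/2}^{t_*-j'+1/2}v=\bar v.
\]
Therefore $\gamma(t_*)=\bar vR(t_*)d_j+O(g_1)$. It follows that $G(t_*)$ is within $O(g_1)$ of
\[
\exp\big(-\bar v(R(t_*)d_j)^\times\big)Q(t_*)=R(t_*)\big(Z_j\exp(\bar v\,d_j^\times)\big)\T.
\]
For $t=j+L+u$ with $0\le u<1$, equation \eqref{eq:scheme} gives
\[
R(t)\tilde R(t)\T=R(t)X_j(L+u)\T X_j(\tfrac12)\big(Z_j\exp(\bar v\,d_j^\times)\big)\T.
\]
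By \eqref{eq:H}, the right sides of the last two displays are at distance at most $H(L+u)+H(\frac12)\le2H(L+1)$. Applying this comparison at $t$ and at $t'$, and using \eqref{eq:G}, proves the proposition.
\end{proof}

\section{Accuracy of the multi-rate estimator}\label{sec:5}

We state the results for a general sampling period $h$.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, and consider the propagator \eqref{eq:scheme} for either kind of gyro.
\begin{enumerate}
\item[(a)] Let $0<\sigma h<\pi$ and use the band-limited design. There is an absolute constant $C$ such that, for every $\Omega\in\cB_\sigma$, every gyro noise of level $\nu$, and all $t'\le t$,
\begin{multline}\label{eq:upper}
\cE(t',t)\le\Lambda^C\Big(1+\frac M\sigma\Big)\Big(s^nMh+\tau^{2n-1}(Mh)^2\,\frac{t-t'}h\Big)\\
+\Lambda^C\nu\big(h(s/\tau)^n+t-t'\big).
\end{multline}
In particular, the propagator has coefficients $(\Lambda^Cs^n,\Lambda^C\tau^{2n-1})$ on $\cB_\sigma$.
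\item[(b)] Use the polynomial design, without noise. Let $\Omega\in C^{2n}(\bR)$ have bounded derivatives of orders $0,\dots,2n$. Then, for $0<h\le1$ and all $t'\le t$,
\begin{equation}\label{eq:smooth}
\cE(t',t)\le C'\big(h^{n+1}+h^{2n}(t-t')\big),
\end{equation}
where $C'$ depends only on $n$ and on the bounds for these derivatives.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $h=1$. If $\alpha M>1$, then $M^2s^n/\sigma\ge M^2\alpha/\pi\ge1/\pi$, and \eqref{eq:upper} follows from $\cE\le\pi$. We thus assume $\alpha M\le1$.

First let $\nu=0$. The error $\cE(t',t)$ depends continuously on the restriction of $\Omega$ to a bounded interval. We may therefore assume that $\Omega$ is a trigonometric polynomial with frequencies in $[-\sigma,\sigma]$ and norm at most $M$. Then $x$ is one as well.

Markov's inequality gives $\|p\|_*\le1+\pi N^2$, and hence $\|\omega\|_*\lesssim\sigma$. Combining \eqref{eq:symbols} with Lemmas~\ref{lem:mult} and~\ref{lem:ker}, we obtain
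\begin{gather*}
d_*\lesssim M,\qquad|d_{j+1}-d_j|\lesssim\sigma M,\qquad\|r\|\lesssim\sigma^2\alpha^2M,\\
H(u)\lesssim\sigma MA(u)\quad(|u|\le n+1).
\end{gather*}

The remainder has a bounded primitive. Indeed, let $S_0$ be obtained from $x$ by the multiplier
\[
\omega(\theta)\,p(\theta)\int_{-1/2}^{1/2}\rho_2(u,\theta)\,du.
\]
Then $\|S_0\|\lesssim\sigma\alpha^2M$. Since $\omega=(e^{\ii\theta/2}-e^{-\ii\theta/2})p$, equation \eqref{eq:symbols} gives
\[
\int_{j-1/2}^{j+1/2}r=S_0(j+\tfrac12)-S_0(j-\tfrac12).
\]
So $r$ has a primitive $S$ that agrees with $\operatorname{Re}S_0$ at the half-integers, and $\|S\|\lesssim\sigma\alpha^2M$. We use this $S$, with $r_0=0$, in Proposition~\ref{prop:main}.

By Lemma~\ref{lem:ker}(iii), the factor $A(u)$ cancels in the product $|\kappa(u)|H(u)$. Consequently
\[
g_0\lesssim\alpha M,\qquad g_1\lesssim\alpha M(\sigma+M),\qquad g_2\lesssim\sigma\alpha^2M^2.
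\]
Also $H(L+1)\lesssim\sigma Ms^N$ by Lemma~\ref{lem:ker}(i). The proposition yields
\[
\cE(t',t)\lesssim(\sigma+M)\big[(\alpha+s^N)M+(t-t'+1)\alpha^2M^2\big].
\]
Since $\alpha M\le1$, $\alpha\le\tau^N\le s^N$ and $\sigma\le\pi s\le2\pi\tau$, this proves \eqref{eq:upper} for $\nu=0$.

Now perturb each sample by at most $\nu$. By Lemma~\ref{lem:ker}, $d$ changes by at most $\nu/\alpha$. For $|u|\le n+1$, both $P(u)$ and the rotation $X(u)$ change by $\lesssim\nu A(u)/\alpha$. In \eqref{eq:c}, change first $X$ and then $d$. The resulting change of $c$ is
\[
\lesssim\int_{-n}^n\frac{\alpha^2}{A(u)}\Big(\frac{\nu A(u)}\alpha M+\frac\nu\alpha\Big)du\lesssim\nu(\alpha M+1)\lesssim\nu.
\]
Thus $\Phi$ changes by $\lesssim\nu$, and $\Psi_u$ changes by $\lesssim\nu A(L+1)/\alpha\lesssim\nu(s/\tau)^n$. The product $\tilde R(t')\T\tilde R(t)$ contains two factors $\Psi$ and at most $t-t'+1$ factors $\Phi$. By bi-invariance their changes add, which proves (a).

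(b) After rescaling time, $\|\Omega^{(k)}\|=O(h^{k+1})$ for $0\le k\le2n$. The vector $d_j$ is a difference of order $N$ of the samples. Hence $d_*=O(h^n)$ and $|d_{j+1}-d_j|=O(h^{n+1})$.

In this design $\omega$ vanishes to order $n$ at $\theta=0$. Differentiating \eqref{eq:symbols} at $\theta=0$ shows that $\Omega(j+u)-P_j(u)$ vanishes when $\Omega$ is a polynomial of degree less than $n$. It also shows that $r$ vanishes when the degree is less than $2n$. Both expressions are bounded linear functionals of $\Omega$ on an interval of length $O(n)$. Taylor's theorem gives $H(u)=O(h^{n+1})$ for $|u|\le n+1$, and $\|r\|=O(h^{2n+1})$.

With $S=0$ and $r_0=r$ we have $g_0=O(h^n)$, $g_1=O(h^{n+1})$ and $g_2=O(h^{2n+1})$. Proposition~\ref{prop:main}, with $(t-t')/h$ steps, gives \eqref{eq:smooth}.
\end{proof}

\begin{remark}
The exponential noise factor $(s/\tau)^n$ is the cost of extrapolating to the present time, and it does not accumulate. If a delay of $Lh$ is acceptable, one can report the attitude at $j+u$ instead of $j+L+u$. The same proof, with $L$ replaced by $0$, then gives \eqref{eq:upper} with $\tau^n$ in place of $s^n$ and $1$ in place of $(s/\tau)^n$.
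\end{remark}

\begin{remark}
In part (b) the samples are $O(h)$. One may therefore replace $\log\Phi$ and $\log\Psi_u$ by their Taylor polynomials of degrees $2n$ and $n$ in the samples without affecting \eqref{eq:smooth} for small $h$. No differential equation then has to be solved online.
\end{remark}

We now add the direction sensors. Let $e_1,\dots,e_k$ be known unit vectors, not all collinear. Choose weights $w_l>0$ with sum $1$, and put
\[
\lambda=\min_{|a|=1}\sum_lw_l|a\times e_l|^2>0.
\]
Sensor $l$ measures $R\T e_l$ with error at most $\nu_u$, at its own known instants, whose gaps are at most $T$. At time $t$, let $u_l^m$ be its latest measurement, taken at $t^l$. Following \cite{bhatt}, we propagate this measurement, and we then minimize Wahba's cost:
\begin{equation}\label{eq:est}
\tilde u_l(t)=\tilde R(t)\T\tilde R(t^l)\,u_l^m,\qquad
\hat R(t)\in\operatorname*{arg\,min}_{\hat R\in\SO}\sum_lw_l|e_l-\hat R\tilde u_l(t)|^2.
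\end{equation}
A minimizer is obtained from one singular value decomposition \cite{markley}.

\begin{theorem}\label{thm:est}
Under the assumptions of part (a) or (b) of Theorem~\ref{thm:upper}, let $\bar\cE(T)$ be the right side of \eqref{eq:upper} or \eqref{eq:smooth}, respectively, with $t-t'=T$. Once the first window is filled and each sensor has subsequently reported, the estimate \eqref{eq:est} satisfies
\[
\sin\big(\tfrac12\dist(\hat R(t),R(t))\big)\le\lambda^{-1/2}\big(\nu_u+\bar\cE(T)\big),
\]
for every initial attitude and every such measurement schedule.
\end{theorem}
\begin{proof}
We have $|\tilde u_l(t)-R(t)\T e_l|\le\nu_u+\cE(t^l,t)\le\delta$, where $\delta=\nu_u+\bar\cE(T)$. The cost in \eqref{eq:est} is therefore at most $\delta^2$ at $R(t)$, and hence also at $\hat R(t)$. The triangle inequality gives
\[
\sum_lw_l|e_l-\hat RR\T e_l|^2\le4\delta^2.
\]
If $\hat RR\T$ has axis $a$ and angle $\phi$, the left side equals $4\sin^2(\phi/2)\sum_lw_l|a\times e_l|^2$. The claim follows.
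\end{proof}

In the smooth case, for example, the gaps may be as long as $h^{1-n}$ while the noise-free error remains $O(h^{n+1})$.

\section{Optimality of the error coefficients}\label{sec:6}

Take $h=1$ and $z=e^{\ii\theta}$. For a continuous function $f$ on the arc $|\theta|\le\sigma$, let $\delta_q(f)$ be its uniform distance from the complex polynomials in $z$ of degree less than $q$. With the principal logarithm, put
\[
f_1(z)=\frac{z-1}{\log z},\qquad f_2(z)=\frac{z\log z}{z-1}.
\]

\begin{lemma}\label{lem:approx}
We have $\delta_n(z^n)\gtrsim s^n$ and $\delta_n(z^Nf_1)\gtrsim s^n$. Moreover, $\delta_{2n}(z^Nf)\gtrsim\tau^{2n}$ for $f=f_1$ and for $f=f_2$.
\end{lemma}
\begin{proof}
Define nodes $z_l=e^{\ii\theta_l}$ on the arc by $\sin(\theta_l/2)=s\cos(l\pi/q)$, $0\le l\le q$. Put $\varpi_l=\prod_{k\ne l}|z_l-z_k|^{-1}$. Since $\sum\theta_l=0$ and the $\theta_l$ decrease,
\[
\prod_{k\ne l}(z_l-z_k)=\ii^q(-1)^le^{\ii(q-1)\theta_l/2}/\varpi_l.
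\]
The function $2(\ii s)^qz^{q/2}\cT_q(\sin(\theta/2)/s)$ is a monic polynomial of degree $q$ in $z$. Its divided difference at the nodes is $1$, which reads $2s^q\sum_l\varpi_le^{\ii\theta_l/2}=1$. Taking real parts gives $\sum\varpi_l\le(2s^q\cos(\sigma/2))^{-1}$. The divided difference annihilates polynomials of degree less than $q$, so
\begin{equation}\label{eq:dd}
\delta_q(f)\ge2s^q\cos(\sigma/2)\,\big|f[z_0,\dots,z_q]\big|.
\end{equation}
This proves the first claim.

Both $f_1$ and $f_2$ have the form $\int_0^\infty z(z+y)^{-1}\mu(y)\,dy$, with
\[
\mu_1(y)=\frac{1+y}{y(\pi^2+\log^2y)},\qquad\mu_2(y)=\frac1{1+y}.
\]
The first representation follows by integrating $z^u=\pi^{-1}\sin(\pi u)\int_0^\infty zy^{u-1}(z+y)^{-1}dy$ over $0<u<1$. The second follows from partial fractions.

The function $z^n/(z+y)$ differs from $(-y)^n/(z+y)$ by a polynomial of degree $n-1$. For $q\ge n$ we thus have
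\[
\big|(z^Nf)[z_0,\dots,z_q]\big|=\int_0^\infty\frac{y^n\mu(y)}{\Pi(y)}\,dy,\qquad\Pi(y)=\prod_l(y+z_l).
\]
Here $\Pi(y)>0$, because the nodes are symmetric under conjugation.

For $q=n$, use $\Pi(y)\le(1+y)^{n+1}$ and integrate over $[n,n+1]$. The integral is $\gtrsim1$, and \eqref{eq:dd} gives the second claim.

For $q=2n$, the symmetry of the nodes gives
\begin{align*}
\Pi(1)&=2^{q+1}\prod_l\big(1-s\cos(l\pi/q)\big)=4s^{q+1}(s^{-2}-1)\,\cU_{q-1}(1/s)\\
&=2s^q\cos(\sigma/2)(\tau^{-q}-\tau^q)\le2(s/\tau)^q.
\end{align*}
For $1\le y\le1+\cos(\sigma/2)/n$ we have $|y+z_l|\le(1+1/n)|1+z_l|$, and hence $\Pi(y)\le e^3\Pi(1)$. Both densities are bounded below by an absolute positive constant on this interval. The integral is therefore $\gtrsim(\tau/s)^{2n}$, and \eqref{eq:dd} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<\sigma h<\pi$. There is an absolute constant $C$ with the following property. If a regular $n$-sample propagator, for either kind of gyro, has finite coefficients $(B,D)$ on $\cB_\sigma$, then
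\[
B\ge\Lambda^{-C}\sin^n\frac{\sigma h}2,\qquad D\ge\Lambda^{-C}\tan^{2n-1}\frac{\sigma h}4.
\]
\end{theorem}
\begin{proof}
Take $h=1$ and use the indexing of \eqref{eq:prop}. The samples of $e^{\ii\theta t}$ are $\chi z^i$. Here $\chi=1$ for a rate gyro and $\chi=(1-z^{-1})/(\ii\theta)$ for an integrating gyro. In both cases $2/\pi\le|\chi|\le1$ on the arc.

To bound $B$, let $\Omega=\epsilon\cos(\theta t+\phi)\,a_1$ and $0\le u<1$. The rotation $\tilde R(0)\T\tilde R(u)=\Psi_0\T\Psi_u$ depends on one window. To first order in $\epsilon$, the first component of its rotation vector is a fixed linear combination of the $n$ samples, with coefficients $\lambda_k(u)$. Divide \eqref{eq:BD} by $\epsilon$, let $\epsilon\to0$, and maximize over $\phi$. This gives
\[
\Big|\int_0^ue^{\ii\theta t}dt-\chi\sum_{k=0}^N\lambda_k(u)z^{-k}\Big|\le B\qquad(|\theta|\le\sigma).
\]
As $u\uparrow1$, the integral tends uniformly to $f_1(z)$, which equals $z\chi$ for an integrating gyro. Thus $\delta_n(z^Nf_1)\le B$ for a rate gyro, and $\delta_n(z^n)\le\pi B/2$ for an integrating gyro. Lemma~\ref{lem:approx} gives $B\gtrsim s^n$.

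To bound $D$, consider the coning motion
\[
\Omega(t)=\epsilon(a_1\cos\theta t+a_2\sin\theta t),\qquad0<|\theta|\le\sigma,
\]
where $K\theta\in2\pi\mathbb Z$ for some positive integer $K$. Its attitude is
\[
R(t)=R(0)\exp\big(t(\epsilon a_1+\theta a_3)^\times\big)\exp(-t\theta a_3^\times).
\]
The true rotation over the period $K$ therefore has rotation vector $K\epsilon^2a_3/(2\theta)+O(\epsilon^3)$.

By regularity, the rotation vector of the $i$th factor $\Phi_i$ is $\epsilon y_i+\epsilon^2y_i'+o(\epsilon^2)$. Here $y_i$ is linear and $y_i'$ is quadratic in the normalized window. We can write $y_i=\operatorname{Re}(\chi\,\mathbf g\,z^i)$, where $\mathbf g$ is a fixed $\mathbb C^3$-valued polynomial of degree at most $N$ in $z^{-1}$. Since $z^2\ne1$, both $z^i$ and $z^{2i}$ sum to zero over a period. It follows that
\begin{gather*}
\sum_{i=1}^Ky_i=0,\qquad\sum_{i=1}^Ky_i'=K|\chi|^2\mathbf h(\theta),\\
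\sum_{1\le i<j\le K}y_i\times y_j=\frac K4|\chi|^2\cot\frac\theta2\,\operatorname{Im}(\mathbf g\times\bar{\mathbf g}),
\end{gather*}
where $\mathbf h$ is a fixed vector trigonometric polynomial of degree at most $N$. The last identity uses $1/(z-1)=-\frac12-\frac\ii2\cot\frac\theta2$. By the Baker--Campbell--Hausdorff formula, $\Phi_1\cdots\Phi_K$ has rotation vector $K\epsilon^2\mathbf m(\theta)+o(\epsilon^2)$, with
\begin{equation}\label{eq:cone}
\mathbf m(\theta)=|\chi|^2\Big(\mathbf h(\theta)+\frac18\cot\frac\theta2\,\operatorname{Im}(\mathbf g\times\bar{\mathbf g})\Big).
\end{equation}

Apply \eqref{eq:BD} over $J=\lfloor\epsilon^{-3/2}\rfloor$ periods. The propagated rotation is $(\Phi_1\cdots\Phi_K)^J$, conjugated by $\Psi_0=I+O(\epsilon)$. As $\epsilon\to0$, we have $J\epsilon^2\to0$ and $\epsilon=o(J\epsilon^2)$. Dividing by $JK\epsilon^2$ therefore gives
\[
\Big|\frac{a_3}{2\theta}-\mathbf m(\theta)\Big|\le D.
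\]
Take the third component and multiply it by $2z^N(z-1)/(\ii|\chi|^2)$. The first term becomes $z^Nf_1$ for a rate gyro and $z^Nf_2$ for an integrating gyro. Since $(z-1)\cot(\theta/2)=\ii(z+1)$, the second term becomes a fixed polynomial in $z$ of degree at most $2n-1$. The admissible values of $\theta$ are dense in the arc. Hence, for the appropriate $f$,
\[
\delta_{2n}(z^Nf)\le\tfrac12\pi^2\sigma D.
\]
Lemma~\ref{lem:approx} gives $D\gtrsim\tau^{2n}/\sigma\gtrsim\tau^{2n-1}$.
\end{proof}

\begin{remark}
Suppose that between direction measurements an estimator has the form $\hat R=\hat Q\tilde R$ with $\hat Q$ constant. At one of any two instants $t',t$ in such an interval, its error is at least $\cE(t',t)/2$. No rule for choosing $\hat Q$ from the directions can therefore remove the propagation error.
\end{remark}

\begin{remark}
For the recursion \eqref{eq:trap} we have $\mathbf g=\frac12(1+z^{-1})(a_1-\ii a_2)$ and $\mathbf h=0$. By \eqref{eq:cone}, its normalized drift is
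\[
\frac1{2\theta}-\frac14\cos^2\frac\theta2\cot\frac\theta2=\frac\theta6+O(\theta^3).
\]
Under small coning at a frequency $\sigma\ll1/h$, the directions propagated as in \cite{bhatt} thus drift at a rate of about $M^2\sigma h^2/6$.
\end{remark}

\section{Conclusion}\label{sec:7}

We determined the optimal exponential rates, in the number of stored gyro samples, of the two coefficients in the propagation error bound \eqref{eq:BD}. For band-limited motions sampled above the Nyquist rate, one propagator attains both rates at every amplitude. Its drift exponent is the one imposed by small coning. A polynomial variant has drift of order $h^{2n}$ for all motions with $2n$ bounded derivatives. Both propagators give multi-rate estimators whose error bounds hold for the true continuous-time motion and for arbitrary schedules with bounded gaps.

The powers of $\Lambda$ have not been optimized, so the results describe exponents and orders rather than numerical constants for small $n$. The lower bounds concern coefficients valid for all amplitudes, and regular propagators of the form \eqref{eq:prop}. They do not cover time-periodic block schemes or recursive filters with further internal states. The optimal drift for a given number of such states, and the joint estimation of a gyro bias, are left for future work.

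\end{document}
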